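# Maximum selection with adversarial comparators and limited memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many of $n$ inputs must be stored in order to select an approximate maximum in one pass with an adversarial comparator. The sequential algorithm stores two, and its error is unbounded even when the inputs arrive in random order. We show that in random order, memory depending only on the failure probability suffices for the optimal error 2 against non-adaptive comparators, and for error 3 against adaptive ones. For any error below 3, adaptive comparators force memory $\Omega(n^{1/3})$, and we achieve error 2 with memory $\mathcal O((n\log n)^{1/3})$. In worst-case order, the memory required for a fixed integer error $t\ge2$ is $\Theta(n^{1/t})$. As an application, the guarantee of the Scheffe tournament in density estimation can be obtained while storing a constant number of candidate distributions.**

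## I. Introduction

The usual way to find a maximum is to scan the inputs and keep the current winner. This sequential algorithm, $\mathcal A^{\mathrm S}$, never returns to a discarded input. That matters when the inputs are applicants who will not wait, or models that are too large to keep.

[1] show that $\mathcal A^{\mathrm S}$ fails if an adversary decides the comparisons between inputs that differ by at most 1. Even in random order, its error can be about $\log n/\log\log n$. They recover the optimal error 2 with algorithms that have all the inputs at hand. This leaves a natural question: *how many inputs must a one-pass algorithm remember to keep its error bounded?*

The table gives the answer for every fixed failure probability $0<\delta<1/3$. In this range, an error below 2 is impossible with any memory [1, Example 1].

| Order | Comparator | Error 2 | Fixed integer error $t\ge3$ |
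|---|---|---|---|
| random | non-adaptive | $\Theta(1)$ | $\Theta(1)$ |
| random | adaptive | $\Omega(n^{1/3})$ and $\mathcal O((n\log n)^{1/3})$ | $\Theta(1)$ |
| worst-case | either | $\Theta(n^{1/2})$ | $\Theta(n^{1/t})$ |

The only remaining gap in $n$ is the factor $\log^{1/3}n$. The constant entries are polynomial in $1/\delta$, with exponents that we have not optimized.

Section II reviews earlier work and Section III defines the problem. Section IV gives the lower bounds and the algorithms, and Section V applies them to density estimation.

## II. Related work

[2] introduce this comparator and give a deterministic algorithm with error 2 and $\mathcal O(n^{3/2})$ comparisons. An equivalent algorithm for kings in tournaments appears in [3]. [4] distinguish adaptive from non-adaptive adversaries, and obtain error 2 against both with a linear number of comparisons. [5], [6] restrict the number of rounds.

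These papers do not restrict memory, but three of their algorithms can be run in one pass.

- The algorithm of [2] gives error 2 with memory $\mathcal O(\sqrt n)$ in any order.
- Quick-select [1] gives error 2 with expected memory $\mathcal O(\log n)$ in random order, if the comparator is non-adaptive.
- The modified knock-out [4] gives error 3 with polylogarithmic memory in random order.

We improve all three bounds in random order. We know of no earlier memory lower bound for this comparator.

[7], [8] find the best of a stream of items with constant memory under stochastic noise, where repeating a test improves its accuracy. We use the memory model of [7], and the eviction rule of Section IV-C is a form of their idea of giving the stored item a budget. [9] study one-pass selection with exact comparisons, using a hierarchy of buffers. [10] consider tournaments whose edges, rather than vertices, form the stream.

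[11] study hypothesis selection with few bits of memory, where the samples form a stream and the candidates remain accessible. Their random ladder tournament samples the running winners of a sequential algorithm. Sampling to catch an input close to the maximum is also used in [1], [2], and we use it throughout.

## III. Problem statement

### A. One-pass maximum selection

A comparator declares which of two real inputs *beats* the other. The larger input wins if they differ by more than 1. Otherwise an adversary chooses. A repeated query gets the same answer.

The algorithm knows $n$, receives one input per step, and learns about the inputs only through comparisons. It can compare only inputs that it holds, and a discarded input is lost. Its *memory* is the largest number of inputs held at once. Its *error* is $x^*-Y$, where $x^*$ is a fixed maximal input and $Y$ is the output.

The order is either uniformly random or fixed in advance by the adversary. A *non-adaptive* comparator is a tournament on the inputs, fixed before any randomness is drawn. An *adaptive* comparator knows the values and sees all past arrivals and queries. It does not see future arrivals or the algorithm's coins.

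### B. Preliminaries

The *depth* of an input $u$ is $x^*-u$. An input is *near* if its depth is at most 1, and *far* if its depth exceeds 2. The *Scheffe winner* of a set is a member with the most wins inside the set. It is within 2 of the maximum of that set [1, Lemma 2].

**Observation 1.** *Only near inputs can beat $x^*$, and every near input beats every far input.*

**Observation 2.** *Suppose that the position $T$ of an input $x$ is uniform on $\{1,\dots,w\}$ and independent of the order of the other inputs. Consider also the run in which $x$ is withheld. If a property of the history holds before $k$ of the steps $1,\dots,w$ of that run in expectation, then it holds before step $T$ of the real run w.p. $k/w$.*

*Proof:* Fix the order of the other inputs and all coins. The two runs agree before step $T$, and $T$ is still uniform. ∎

Throughout, $\varepsilon$ is small and $1/\varepsilon$ is an integer. Constants in $\mathcal O(\varepsilon)$ are absolute, so $\varepsilon=\Theta(\delta)$ turns failure probability $\mathcal O(\varepsilon)$ into $\delta$. We use the standard maximal inequalities for martingales, and Hoeffding's inequality for sampling without replacement [12].

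## IV. Algorithms

### A. Lower bounds

Call a position *$h$-lived* in a run if its input is still held $h$ steps after it arrives. With memory $m$, at most $mn/h$ positions are $h$-lived. This is the only property of memory that the lower bounds use, so they allow unlimited side information.

**Theorem 3.** *Fix $\delta<1$ and an integer $t\ge2$. In worst-case order, error less than $t+1$ w.p. $\ge1-\delta$ requires memory $\Omega(n^{1/t})$, even for non-adaptive comparators.*

*Proof:* Let $b\ge2$ be an integer, $h_0=0$, and $h_i=b^i$ for $i\ge1$. Choose a uniform position $T$. The depth at position $j$ is the least $i\le t$ with $T\le j\le T+h_i$, or $t+1$ if there is none. The comparator lets the later input win whenever this is legal.

Fix the algorithm's coins, and consider the reference run in which the later input always wins. The real run can depart from it only if, for some $i<t$, a position in $[T,T+h_i]$ is $(h_{i+1}-h_i)$-lived in the reference run. The number of such $T$ is at most
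$$\sum_{i=0}^{t-1}(h_i+1)\frac{mn}{h_{i+1}-h_i}\le\frac{4tmn}{b}.$$
The reference output has depth at most $t$ for at most $b^t+1$ values of $T$. Hence
$$1-\delta\le \frac{4tm}{b}+\frac{b^t+1}{n}.$$
Taking $b=\lceil 8tm/(1-\delta)\rceil$ gives $b^t+1\ge(1-\delta)n/2$. ∎

A random order equals any given order w.p. $1/n!$. The theorem therefore also shows that the constant entries of the table must depend on $\delta$.

An adaptive comparator can imitate this construction in random order, on a subsequence thin enough to hide in the random fluctuations.

**Theorem 4.** *Fix $\delta<1/3$. In random order, error less than 3 w.p. $\ge1-\delta$ against adaptive comparators requires memory $\Omega(n^{1/3})$.*

*Proof:* For an algorithm with memory $m$, let
$$\gamma=\varepsilon^3/m,\qquad h_1=m^2/\varepsilon^4,\qquad h_2=h_1+m^3/\varepsilon^6 .$$
It suffices to show that if $h_2\le\varepsilon^2n$, then the error is 3 w.p. $\ge1/3-\mathcal O(\varepsilon)$.

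*Roles.* There are six roles, $\mathsf A_i$ and $\mathsf B_i$ for $i\in\mathbb Z_3$. A random role is $\mathsf A_i$ w.p. $1/3-\gamma$ and $\mathsf B_i$ w.p. $\gamma$. The *role rule* is as follows.

- $\mathsf A_{i+1}$ beats $\mathsf A_i$, and $\mathsf B_{i+1}$ beats $\mathsf B_i$.
- $\mathsf B_i$ loses to $\mathsf A_i$ and beats the other two $\mathsf A$ roles.
- Within a role, the later input wins.

*An ideal experiment.* Choose $s\in\mathbb Z_3$ and a position $T$ uniformly. Give $T$ the role $\mathsf B_s$ and all other positions independent random roles. Let $I_1=(T,T+h_1]$ and $I_2=(T+h_1,T+h_2]$, and assign the following depths.

| Role | Depth |
|---|---|
| $\mathsf A_s,\ \mathsf B_{s+1}$ | 1 |
| $\mathsf A_{s+1},\ \mathsf B_{s+2}$ | 2 |
| $\mathsf B_s$ | 0 at $T$, 1 in $I_1$, 2 in $I_2$, and 3 elsewhere |
| $\mathsf A_{s+2}$ | 3, changed to 2 independently w.p. $\gamma/(1/3-\gamma)$ outside $I_2$ |

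The comparator follows the role rule whenever it is legal. The other roles that beat $\mathsf B_s$ have depth 1. The other roles beaten by $\mathsf B_s$, and all roles beaten by $\mathsf A_{s+2}$, have depth at least 2. So the rule is illegal only for two inputs of role $\mathsf B_s$, in two cases: one is at $T$ and the other is after $I_1$, or one is in $I_1$ and the other is after $I_2$.

*Reduction to random order.* Given $s$ and $T$, the depths are independent. Outside $I_1\cup\{T\}$ their law on $\{1,2,3\}$ is $\pi=(\frac13,\frac13+\gamma,\frac13-\gamma)$. In $I_1$ it is $(\frac13+\gamma,\frac13+\gamma,\frac13-2\gamma)$.

In the real experiment, $T$ is uniform and all other depths are drawn independently from $\pi$. Given the multiset of values, the order is then uniform. The adversary chooses $s$, and draws each role on arrival from its ideal conditional law given the depth. Before step $T$ this law does not depend on $T$, so the adversary needs no knowledge of the future.

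By Pinsker's inequality, the two experiments are at total variation distance $\mathcal O(\gamma\sqrt{h_1})=\mathcal O(\varepsilon)$. We may thus analyze the ideal one, and afterwards fix the multiset by averaging.

*Counting.* Draw all $n$ roles independently, and let $o$ be the output position in the reference run that always follows the role rule. Each position $T$ with a $\mathsf B$ role determines $s$ through that role. The ideal probability of an event concerning the roles, $s$ and $T$ equals the expected number of such positions for which it holds, divided by $3\gamma n$.

Call $T$ *crowded* if role $\mathsf B_s$ occurs more than $\gamma h_1/\varepsilon$ times in $I_1$, or more than $\gamma h_2/\varepsilon$ times in $I_1\cup I_2$. By Markov's inequality this has ideal probability at most $2\varepsilon$. Among uncrowded $T$, exclude three cases, defined by the reference run.

- $T$ is $h_1$-lived. This excludes at most $mn/h_1=\varepsilon\gamma n$ positions.
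- A position $j\in I_1$ of role $\mathsf B_s$ is $(h_2-h_1)$-lived. Then $T$ is among the $\gamma h_1/\varepsilon$ closest predecessors of $j$ with the same role. This excludes at most $\frac{\gamma h_1}{\varepsilon}\cdot\frac{mn}{h_2-h_1}=\varepsilon\gamma n$ positions.
- The position $o$ has role $\mathsf B_s$ and lies in $[T,T+h_2]$. In the same way, this excludes at most $1+\gamma h_2/\varepsilon\le2\varepsilon\gamma n$ positions.

For every remaining $T$, the run equals the reference run.

There is exactly one $s$ for which $o$ has role $\mathsf A_{s+2}$ or $\mathsf B_s$. The expected count of the rarest $\mathsf B$ role is at least $\gamma n-3\sqrt{\gamma n}\ge(1-3\varepsilon)\gamma n$. So w.p. $\ge1/3-\mathcal O(\varepsilon)$, this $s$ occurs and $T$ is neither crowded nor excluded. The output then has depth 3, unless that depth was changed to 2, which has probability $\mathcal O(\gamma)$. ∎

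We match these bounds with four algorithms.

- *Buffered knock-out* handles worst-case order.
- *The trial algorithm* has error 3 with constant memory.
- *Quick-select with few pivots* reduces the error to 2 for non-adaptive comparators.
- *The chain algorithm* has error 2 for adaptive comparators.

### B. Buffered knock-out

This algorithm combines the pivoting of [2] with buffers as in [9].

**Theorem 5.** *For every integer $t\ge2$, a deterministic algorithm with memory $\mathcal O(tn^{1/t})$ has error at most $t$ for every order and comparator.*

*Proof:* Let $b=\lceil n^{1/t}\rceil\ge2$. A *round* collects its inputs in a buffer. When the buffer has $2b$ inputs, its Scheffe winner beats at least $b$ others. The round discards those and passes the winner on. At the end it passes on whatever remains.

A round turns $N$ inputs into at most $N/b+2b$, and lowers the maximum by at most 1. After $t-2$ rounds in series, the stream has length at most $b^2+4b$.

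Process this stream with one more buffer, but store its winners as *pivots*, and discard every arrival that loses to a pivot. At the end, keep extracting pivots until the buffer is empty, and output the last one. There are $\mathcal O(b)$ pivots, and the last beats all the others. The maximum of this stream is a pivot or lost to one, so this part adds at most 2 to the error. ∎

### C. The trial algorithm

From now on the order is random. Suppose that a fraction $p$ of the inputs are near. If we run $\mathcal A^{\mathrm S}$ on blocks of length about $\varepsilon/p$, then $x^*$ usually wins its block. The difficulty is that $p$ is unknown and has $\log n$ possible scales.

We find the scale by using one extra place in memory, the *seat*, where block winners are tested against later arrivals. When the seat is occupied often enough, we double the block length.

We state the algorithm for the first $w$ inputs, the *window*, of a randomly ordered set $U$ of $N$ inputs, where $\varepsilon^{-4}\le w<N$. Let $\ell_{\max}$ be the largest power of two not exceeding $\varepsilon^4w$. A step is *busy* if the seat is occupied when its input arrives. An arrival that beats the occupant is a *challenger*. Let $n_\ell$ and $g_\ell$ count the steps and the busy steps at level $\ell$.

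> **Algorithm $\mathcal A^{\text{trial}}$**
>
> **input:** a window of $w$ inputs (stop reading when it ends)
>
> 1. For each *level* $\ell=1,2,4,\dots,\ell_{\max}$, repeat the following until $g_\ell\ge\varepsilon n_\ell+\ell/\varepsilon^3$.
>    - Read a block of $\ell$ inputs and run $\mathcal A^{\mathrm S}$ on it.
>    - Meanwhile, let the occupant, if any, play each arrival. Evict it as soon as its losses exceed $1/\ell$ times its games, both counted in the seat at this level.
>    - If the seat is empty at the end of the block, seat the block's winner.
> 2. If all levels are completed, add the occupant to a set $Z$. Continue with blocks of length $\ell_{\max}$, and add their winners to $Z$.
> 3. Let $\hat\ell$ be the last completed level. Let $y$ be the occupant at a uniformly random busy step of that level. Add to $Z$ $\varepsilon^{-4}$ independent uniform samples from its challengers, if any.
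>
> **output:** $y$ and $Z$

Nobody is evicted at level 1, so that level is always completed. Step 3 is implemented by reservoir sampling. The samples do not affect any comparison in the window, so they remain uniform and independent given the run. The memory is $\mathcal O(\varepsilon^{-4})$.

**Observation 6.** *At most $5\varepsilon w$ steps are busy. A completed level $\ell$ has $g_\ell\ge\ell/\varepsilon^3$ and at most $2g_\ell/(\varepsilon\ell)$ challengers.*

*Proof:* Every level, completed or not, has $g_\ell\le\varepsilon n_\ell+\ell/\varepsilon^3+\ell$. Summing gives the first claim. An occupant with $g$ games at level $\ell$ loses at most $g/\ell+1$ of them. A completed level has at most $n_\ell/\ell\le g_\ell/(\varepsilon\ell)$ occupants who play. ∎

The next lemma shows that the block length reaches the scale of any given input in the window, unless that input is stored.

**Lemma 7.** *Fix $x\in U$ and a set $Q\subseteq U\setminus\{x\}$ containing every input that can beat $x$. Let $p=|Q|/(N-1)$. Given that $x$ is in the window, w.p. $1-\mathcal O(\varepsilon)$ either $p\hat\ell>\varepsilon/2$, or $\hat\ell=\ell_{\max}$ and $x\in Z$.*

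*Proof:* Let $T$ be the position of $x$. We exclude four events.

1. $T>(1-7\varepsilon)w$. This has probability $\mathcal O(\varepsilon)$.
2. Step $T$ is busy. By Observations 2 and 6, this has probability at most $5\varepsilon$.
3. A member of $Q$ arrives within $\varepsilon/p$ steps of $T$. This has probability at most $2\varepsilon$.
4. The input $x$ is evicted at a level $\ell$ with $p\ell\le\varepsilon$.

To bound the last event, condition on $T$. Let $p_j$ be the fraction belonging to $Q$ among the inputs other than $x$ that remain after step $j$. This is a martingale with mean $p$.

Let $\tau$ be the time at which the count for $x$ at level $\ell$ begins, or $w$ if it never does. Given the history at $\tau$, the fraction of $Q$ among the next $k$ arrivals is a reverse martingale in $k$ with mean $p_\tau$. By Doob's inequality, it ever exceeds $1/\ell$ w.p. at most $\ell p_\tau$. Since $\mathbb E p_\tau=p$, eviction at level $\ell$ has probability at most $p\ell$. These bounds sum to at most $2\varepsilon$.

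Suppose that none of the events occurs and that $p\hat\ell\le\varepsilon/2$. Every level reached then has $p\ell\le\varepsilon$, so $x$ wins its block. If all levels were completed before step $T$, then $x\in Z$. Otherwise $x$ is seated by step $(1-6\varepsilon)w$ and is never evicted. There cannot be $6\varepsilon w$ busy steps, so level $\ell_{\max}$ is completed with $x$ in the seat. ∎

The comparator influences who is in the seat, so we need a tail bound for adaptively chosen steps.

**Lemma 8.** *Suppose that each step is marked or left unmarked before its input arrives, and that given the past, a marked step is a hit w.p. at least $q$. Then w.p. $\ge1-e^{-qk_0/8}$, for every $k\ge k_0$, the first $k$ marked steps, if they exist, contain at least $qk/2$ hits.*

*Proof:* If there have been $k$ marked steps and $h$ hits so far, then $2^{-h}e^{qk/2}$ is a supermartingale, because $1-q/2\le e^{-q/2}$. When $k\ge k_0$ and $h\le qk/2$, its value is at least $e^{qk_0/8}$. Apply the maximal inequality for nonnegative supermartingales. ∎

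**Theorem 9.** *In random order, against adaptive comparators, error at most 3 is achievable w.p. $\ge1-\delta$ with memory $\mathcal O(\delta^{-4})$ and $(1+\delta)n+\mathcal O(\delta^{-8})$ comparisons.*

*Proof:* If $n<2\varepsilon^{-4}$, store everything and output the Scheffe winner. Otherwise run $\mathcal A^{\text{trial}}$ with $w=\lfloor(1-\varepsilon)n\rfloor$. Output the Scheffe winner among the members of $Z$ that beat $y$, or $y$ if there are none. Observation 6 gives the number of comparisons.

If $y$ is not far, the output has depth at most 3. If $y$ is far and $Z$ contains a near input, that input beats $y$, and again the output has depth at most 3. We show that one of these cases holds w.p. $1-\mathcal O(\varepsilon)$.

The window contains $x^*$ w.p. $1-\mathcal O(\varepsilon)$. Apply Lemma 7 with $x=x^*$ and with $Q$ the other near inputs. If $x^*\in Z$ we are done, so it remains to treat $p\hat\ell>\varepsilon/2$. This is possible only if $pn>\varepsilon^{-3}/2$.

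Condition on $T$. The variable $p_w$ from the proof of Lemma 7 has variance at most $p/(\varepsilon n)$. By Kolmogorov's inequality, $p_j\ge p/2$ throughout the window, except w.p. at most $4/(p\varepsilon n)\le8\varepsilon^2$.

For each level $\ell$, mark a step $j$ of that level if the occupant is far and $p_{j-1}\ge p/2$. Call it a hit if the arrival is near. Apply Lemma 8 with $q=p/2$ and $k_0=\ell/\varepsilon^2$. Over the levels with $p\ell>\varepsilon/2$, the failure probabilities sum to at most
$$\sum_\ell e^{-p\ell/(16\varepsilon^2)}\le\sum_\ell\frac{16\varepsilon^2}{p\ell}\le64\varepsilon .$$

Now let $\ell=\hat\ell$. If fewer than $\varepsilon g_\ell$ steps have a far occupant, then $y$ is far w.p. less than $\varepsilon$. Otherwise there are at least $\varepsilon g_\ell\ge k_0$ marked steps, and hence at least $p\varepsilon g_\ell/4\ge\varepsilon^2g_\ell/(8\ell)$ hits. Every hit is a near challenger. By Observation 6, these form at least a fraction $\varepsilon^3/16$ of all challengers, and the samples miss them w.p. at most $e^{-1/(16\varepsilon)}\le16\varepsilon$. ∎

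### D. Quick-select with few pivots

Now let a fixed tournament answer the queries, and let $d(u)$ be the number of inputs in $U$ that beat $u$. We first show that $\mathcal A^{\text{trial}}$ approximately minimizes $d$. Put $\kappa=128/\varepsilon^3$.

Among any $j$ inputs, one loses to at least $(j-1)/2$ of the others. Hence
$$|\{u\in U:d(u)\le k\}|\le2k+1. \tag{1}$$

**Lemma 10.** *Let $w\le N/8$ and fix $x\in U$. Given that $x$ is in the window, w.p. $1-\mathcal O(\varepsilon)$ both of the following hold:*

*(a) $d(y)\le\kappa\max\{d(x),\,N/(\varepsilon^3w)\}$;*

*(b) $x\in Z$ or $d(y)\le\kappa\,d(x)$.*

*Proof:* Let $Q$ be the inputs that beat $x$, and assume the conclusion of Lemma 7. Then $\hat\ell\ge\ell_0$, where $\ell_0=\min\{\varepsilon/(2p),\ell_{\max}\}$. Call $u$ *heavy* if
$$d(u)>D\stackrel{\text{def}}=\frac{32N}{\varepsilon^2\ell_0}.$$
Note that $D\ge1/\varepsilon$.

Condition on the position $T$ of $x$. By Hoeffding's inequality, the window contains at least $d(u)/2$ inputs other than $x$ that beat $u$ w.p. at most $e^{-d(u)/4}$. By (1), the sum of these bounds over heavy $u$ is at most $\sum_{k\ge1/\varepsilon}(2k+1)e^{-k/4}=\mathcal O(\varepsilon)$. Outside these events, every heavy $u$ has, throughout the window, at least $d(u)/4$ inputs other than $x$ still to come that beat it.

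For each level $\ell\ge\ell_0$, mark its steps other than $T$ at which the occupant is heavy and has this property. A hit is a loss by the occupant. Apply Lemma 8 with $q=D/(4N)$ and $k_0=\ell/\varepsilon^2$. The failure probabilities $e^{-\ell/(\varepsilon^4\ell_0)}$ sum to $\mathcal O(\varepsilon)$.

If level $\ell=\hat\ell$ had at least $\varepsilon g_\ell$ marked steps, it would have at least $4g_\ell/(\varepsilon\ell)$ challengers, contrary to Observation 6. Hence $d(y)\le D$ w.p. $1-\mathcal O(\varepsilon)$.

If $p\ell_{\max}>\varepsilon/2$, then $D=64Np/\varepsilon^3\le\kappa\,d(x)$. Otherwise $x\in Z$ by Lemma 7, and $D\le64N/(\varepsilon^6w)$. ∎

Quick-select can be stopped as soon as one of its pivots is near, but with uniform pivots this may take $\log n$ rounds. We instead choose a pivot among the few inputs that beat $y$. If $y$ is far, then either this pivot has a constant chance of being near, or $x^*$ loses so much less often than $y$ that we can catch it directly.

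Each pivot will beat all earlier pivots. Let $S$ consist of the latest pivot and all inputs that beat every pivot. Initially $S$ contains all inputs. Let $G$ be the tournament in which members of $S$ beat non-members, and all other pairs follow the comparator. Queries to $G$ can be answered using the stored pivots. Set
$$M=\frac{5\kappa^2}{\varepsilon},\quad K=\frac M\varepsilon,\quad R=\frac{8\kappa K}{\varepsilon^2},\quad w=\Big\lfloor\frac{\varepsilon n}{K}\Big\rfloor,\quad w'=\Big\lfloor\frac{\varepsilon n}{R}\Big\rfloor .$$

To *find a reference* means to run $\mathcal A^{\text{trial}}$ with $G$ on the next $w$ inputs and take its $y$. If $y\notin S$, we replace it by the latest pivot.

> **Algorithm $\mathcal A^{\text{pivot}}$**
>
> **input:** $n$ inputs in random order
>
> 1. Choose $J$ uniformly from $\{0,\dots,K-1\}$, and run $J$ *stages*. In each, find a reference $y$ and take the next $w$ inputs as a *test set*. If some of them beat $y$ in $G$, choose one of those uniformly as a new pivot.
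> 2. Find a final reference $y$. Reserve the last $w$ inputs of the stream as its test set.
> 3. Cut the inputs in between into windows of length $w'$, ignoring any remainder. Run $\mathcal A^{\text{trial}}$ with $G$ on each. Store in $\mathcal Y$ all returned inputs that belong to $S$.
> 4. Let $c(u)$ be the number of test inputs that beat $u$ in $G$, and let $W=\{u\in\mathcal Y:c(u)\le c(y)/M\}$.
>
> **output:** the Scheffe winner of $W$, or $y$ if $W$ is empty

**Theorem 11.** *In random order, against non-adaptive comparators, error at most 2 is achievable w.p. $\ge1-\delta$ with memory $\mathcal O(\delta^{-18})$, independently of $n$.*

*Proof:* We have $R=\mathcal O(\varepsilon^{-13})$. If $n<2R/\varepsilon^5$, store everything. Otherwise run $\mathcal A^{\text{pivot}}$. It holds at most $K$ pivots, and $\mathcal O(\varepsilon^{-4})$ inputs from each of $\mathcal O(R/\varepsilon)$ windows.

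The output belongs to $S$, so it equals or beats every pivot. It is therefore not far if some pivot is near. If no pivot is near, then $x^*\in S$. Also, $x^*$ arrives during Step 1 w.p. at most $2\varepsilon$. It remains to consider *open* histories, in which no pivot is near and $x^*$ has not arrived when Step 2 begins.

For such histories, define
$$E_1=\{y\text{ is far and }c(x^*)>c(y)/M\},\qquad E_2=\{x^*\notin\mathcal Y\text{ and }c(x^*)\le c(y)/M\}.$$
Suppose that neither event occurs. If $c(x^*)\le c(y)/M$, then $x^*\in W$ and the output is not far. Otherwise $y$ is not far. Moreover, every far $u\in S$ has $c(u)\ge c(x^*)$ by Observation 1, so $W$ contains no far input either.

*The event $E_1$.* Given the preceding history, the reference and its test set have the same joint law in Step 2 as in a further stage of Step 1. So imagine running all $K$ stages. Let $a_i$ be the probability that stage $i$ begins with an open history and its reference and test set satisfy $E_1$.

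On that event, more than a fraction $1/M$ of the test inputs that beat $y$ in $G$ are near. Hence stage $i$ produces the first near pivot w.p. at least $a_i/M$. These events are disjoint, so $\sum_i a_i\le M$. Averaging over $J$, the probability of an open history followed by $E_1$ is at most $M/K=\varepsilon$.

*The event $E_2$.* Fix an open history. Let $U$ be the $N\ge(1-2\varepsilon)n$ remaining inputs, and define $d$ using $G$. Let $H$ consist of $R$ inputs of $U$ with the smallest values of $d$, and let $\Delta$ be the largest of these values. By (1), $\Delta\ge R/4$, and so
$$\mu\stackrel{\text{def}}=\Delta w/N\ge\kappa/\varepsilon .$$

Suppose first that $\kappa\,d(x^*)<\Delta$. With probability $1-\mathcal O(\varepsilon)$, $x^*$ falls in a window of Step 3. Given which one, this window contains another member of $H$ w.p. at most $Rw'/(N-1)=\mathcal O(\varepsilon)$. Each window is distributed as the first $w'$ inputs of $U$, so Lemma 10(b) applies to it. A returned input $u$ with $d(u)\le\kappa\,d(x^*)$ lies both in $H$ and in this window, and so it is $x^*$. Thus $x^*\in\mathcal Y$ w.p. $1-\mathcal O(\varepsilon)$.

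Suppose next that $\kappa\,d(x^*)\ge\Delta$. The count $c(x^*)$ is hypergeometric with mean at least $\mu/\kappa\ge1/\varepsilon$. By Chebyshev's inequality, $c(x^*)\ge\mu/(2\kappa)$ w.p. $\ge1-4\varepsilon$.

Let $F$ be the event $d(y)>\kappa\Delta$, and let $X$ count the members of $H$ in the window of Step 2. Replacing $y\notin S$ by the latest pivot cannot increase $d(y)$, and $\Delta\ge N/(\varepsilon^3w)$. Applying Lemma 10(a) to each member of $H$ therefore gives $\mathbb E[X\mathbf 1_F]=\mathcal O(\varepsilon)\,\mathbb EX$. Since $X$ is hypergeometric with mean $Rw/N\ge1/\varepsilon$,
$$\Pr(F)\le\Pr(X<\mathbb EX/2)+\frac{2\,\mathbb E[X\mathbf 1_F]}{\mathbb EX}=\mathcal O(\varepsilon).$$

Given the window of Step 2 and a reference outside $F$, the mean of $c(y)$ is at most $\kappa\Delta w/(N-w)\le2\kappa\mu$. By Markov's inequality, $c(y)\le2\kappa\mu/\varepsilon$ w.p. $\ge1-\varepsilon$. Altogether, w.p. $1-\mathcal O(\varepsilon)$,
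$$\frac{c(y)}M\le\frac{2\mu}{5\kappa}<\frac{\mu}{2\kappa}\le c(x^*),$$
and $E_2$ does not occur. ∎

### E. The chain algorithm

We finally match Theorem 4 up to a factor $\log^{1/3}n$. The algorithm keeps a short *chain* of recent inputs, each of which beats the earlier ones. It also keeps an estimate $\lambda$ meant to bound the fraction of near inputs from above.

A chain member that loses at a rate clearly above $\lambda$ cannot be $x^*$ and may be forgotten. Forgetting a batch that contains any other member costs one permanent pivot. If the chain grows quickly, each such pivot lowers $\lambda$, and this limits their number.

Set
$$b=\lceil(n\ln n)^{1/3}\rceil,\quad r_0=\Big\lfloor\frac{b^2}{32\ln n}\Big\rfloor,\quad \eta=\frac{8\ln n}{b},\quad \sigma(r)=\sqrt{2r\ln n}.$$
Besides the chain, the algorithm holds a set $\Pi$ of pivots and two sets $V,V'$ that record the evidence for $\lambda$. The first input is placed in $\Pi$. Initially the other three sets are empty and $\lambda=1$.

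> **Algorithm $\mathcal A^{\text{chain}}$**
>
> **input:** $n$ inputs in random order
>
> 1. Compare each arrival $x$ with all members of $\Pi$ and of the chain. If it beats them all, append it to the chain and record the current $\lambda$ as $\lambda_x$.
> 2. End the current *period* after $b$ appended inputs or $r_0$ arrivals, whichever comes first. Its appended inputs form its *batch*. Keep $b$ independent uniform samples of its arrivals.
> 3. At the end of a period of length $r$, let $c(x)$ count the losses of $x$ to the arrivals of this period. A member $x$ of the previous batch is *plausible* if $c(x)\le\lambda_xr+\sigma(r)$. If there is one, *promote* the latest such member $y$:
>    - Add $y$ to $\Pi$.
>    - Let $V$ consist of $y$ and the samples that it beat, and let $V'$ be the current batch.
>    - Set $\lambda=(c(y)-|V'|+\sigma(r))/r+\eta$.
>
>    In either case, remove the previous batch from the chain.
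> 4. Before each arrival, hold a *checkpoint* w.p. $1/(\varepsilon n)$. Choose one of the chain, $V$ and $V'$ uniformly, and add its members to $\Pi$. Empty all three, set $\lambda=1$, and start a new period. Abort if there are more than $\varepsilon^{-2}$ checkpoints.
>
> **output:** the latest member of the chain or, if the chain is empty, the member of $\Pi$ that beats all the others

**Theorem 12.** *For every $\delta>0$ and all sufficiently large $n$, in random order and against adaptive comparators, $\mathcal A^{\text{chain}}$ has error at most 2 w.p. $\ge1-\delta$ and memory $\mathcal O(\delta^{-2}(n\log n)^{1/3})$.*

*Proof:* After each step, every chain member beats all of $\Pi$ and all earlier chain members. A promoted input thus beats all earlier pivots. If $V$ or $V'$ is nonempty, it has a member that equals or beats everything in that set and in $\Pi$. This member is $y$ for $V$, and the latest input for $V'$. Both sets are replaced or emptied whenever $\Pi$ changes.

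By induction, $\Pi$ always has a member that beats all the others, and the output equals or beats everything in $\Pi$ and in the chain. It suffices to show that one of these two sets finally contains a near input.

*Error.* Let $\theta$ be the fraction of near inputs and $T$ the position of $x^*$. We exclude five events.

1. The algorithm aborts. By Markov's inequality this has probability at most $\varepsilon$.
2. A checkpoint occurs at one of the steps $T,\dots,T+2r_0$. This has probability $o(1)$.
3. In some interval of $r$ positions, the number of near inputs differs from $\theta r$ by more than $\sigma(r)$. By Hoeffding's inequality and a union bound, this has probability at most $2n^{-2}$.
4. At some promotion, $y$ beat more than $\eta r$ near arrivals of the period, but none of them was sampled. The samples affect no query during their period, so this has probability at most $n(1-\eta)^b\le n^{-7}$.
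5. Step $T$ is *risky*: before its checkpoint coin is tossed, $\Pi$ contains no near input, but the chain, $V$ or $V'$ does.

At a risky step, $\Pi$ gains a near input w.p. at least $1/(3\varepsilon n)$, and after that no step is risky. The expected number of risky steps is therefore at most $3\varepsilon n$, also in the run with $x^*$ withheld. By Observation 2, the last event has probability at most $3\varepsilon$.

If $\Pi$ contains a near input before step $T$, or if $T=1$, we are done. Otherwise none of the four sets contains one, and $x^*$ is appended to the chain.

We claim that $\lambda_{x^*}\ge\theta$. This is clear if $\lambda$ has its initial or reset value. Otherwise consider the promotion that set it, with its input $y$ and its period of length $r$. The members of $V'$ beat $y$ and are not near, so at most $c(y)-|V'|$ near arrivals beat $y$. Since $V$ contains no near input, at most $\eta r$ near arrivals lost to $y$. Hence
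$$\theta r-\sigma(r)\le c(y)-|V'|+\eta r,$$
which is the claim.

If the stream ends while $x^*$ is in the chain, we are done. Otherwise $x^*$ is tested in the next period. It loses only to near inputs, so it is plausible. The promoted input is then $x^*$ or a later member of its batch, which beat $x^*$. In both cases $\Pi$ gains a near input.

*Memory.* The chain, the samples, $V$ and $V'$ hold $\mathcal O(b)$ inputs, and checkpoints add $\mathcal O(b/\varepsilon^2)$ pivots. It remains to count promotions.

A promotion sets a value with
$$0\le\lambda\le\lambda_y+\frac{2\sigma(r)-|V'|}{r}+\eta .$$
We have $2\sigma(r)\le b/2$, and $2\eta\le b/(2r_0)\le3\eta$ for large $n$. If $|V'|=b$, it follows that $\lambda\le\lambda_y-\eta$. Otherwise the period has length $r_0$, and $\lambda\le\lambda_y+4\eta$.

Consider a stretch without checkpoints that contains $k$ periods of length $r_0$. Number its promotions from 1, and give the number 0 to its starting value $\lambda=1$. The value $\lambda_y$ used by promotion $i$ was set by number $i-1$ or $i-2$. Following these links back from the last promotion gives a path through at least half of the promotions.

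Along this path, $\lambda$ starts at 1 and stays nonnegative. At most $k$ links raise it, each by at most $4\eta$, and all links from shorter periods lower it by at least $\eta$. The path therefore has length at most $1/\eta+5k$. Summing over the stretches, the number of promotions is at most
$$\frac{2(\varepsilon^{-2}+1)}{\eta}+\frac{10n}{r_0}=\mathcal O(b/\varepsilon^2).\qquad∎$$

## V. Density estimation

Suppose that we hold $k$ samples from an unknown distribution $P_0$, and that candidate distributions $P_1,\dots,P_n$ arrive in random order. Write $|P-P_0|$ for the $\ell_1$ distance. Given two candidates, the Scheffe test [13], as stated in [1], returns w.p. $\ge1-\beta$ one whose distance from $P_0$ is at most three times the smaller distance plus $\sqrt{10\log(1/\beta)/k}$.

**Theorem 13.** *In one pass over the candidates, and storing $\mathcal O(\delta^{-18})$ of them, one can select a candidate $P$ such that w.p. $\ge1-2\delta$,*
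$$|P-P_0|\le9\min_i|P_i-P_0|+4\sqrt{\frac{10\log(n^2/\delta)}{k}}.$$
*For fixed $\delta$, the number of Scheffe tests is $\mathcal O(n)$.*

*Proof:* Let $\xi$ denote the square root in the statement. With probability at least $1-\delta$, all pairwise tests meet their guarantee with additive term $\xi$. Fix such samples. The tests then form a non-adaptive comparator for the values
$$x_i=-\log_3\big(|P_i-P_0|+\xi/2\big).$$
By Theorem 11, w.p. $\ge1-\delta$ we select $P$ with $|P-P_0|+\xi/2\le9\big(\min_i|P_i-P_0|+\xi/2\big)$. Every test involves a candidate and one of those held when it arrived, which bounds the number of tests. ∎

The factor 9 is that of the Scheffe tournament. When all candidates remain accessible, the optimal factor 3 is achievable in nearly linear time [14]. We do not know whether it can be achieved in one pass while storing a constant number of candidates.
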